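# Saturated Clusters and the Bias of Penalized Quasi-Likelihood, Laplace and Adaptive Quadrature Estimation in Binary Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed models for clustered binary data are usually fitted by penalized quasi-likelihood (PQL), the Laplace approximation or adaptive Gauss–Hermite quadrature. Existing theory suggests that with clusters of size $n$ the resulting bias is at most of order $1/n$, and that adding quadrature nodes improves this order without limit. We show that both statements fail for the probit and complementary log-log links with normal random intercepts. There is a bias proportional to the probability $\pi_n$ that all responses in a cluster are equal, and we find its exact leading term with no restriction on the growth of the number of clusters. For the probit link $\pi_n=n^{-1/\sigma^2+o(1)}$, which gives a phase transition in the random effect variance at $\sigma^2=1$ for PQL and at $\sigma^2=1/2$ for the Laplace approximation. For the complementary log-log link the bias decays more slowly than every power of $n$, and its leading term is the same for every fixed number of nodes. We also prove that $\pi_n^{1+o(1)}$ is a barrier for all estimators when the random effects are only approximately normal and the number of clusters grows polynomially. Under exact normality, integrating the nearly saturated clusters exactly restores valid inference.

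## 1 Introduction

The likelihood of a generalized linear mixed model (GLMM) for binary data contains one intractable integral per cluster. Software replaces these integrals using PQL (Breslow and Clayton, 1993), the Laplace approximation, or adaptive Gauss–Hermite quadrature with $k$ nodes (Liu and Pierce, 1994). All three can be inaccurate in small clusters (Lesaffre and Spiessens, 2001; Joe, 2008). Their theoretical justification is that the integrand becomes nearly normal as the cluster grows.

With $m$ clusters of size $n$, Vonesh (1996) obtained the rate $O_p(m^{-1/2}+n^{-1})$ for Laplace-based estimation. Bianconcini (2014) gave polynomial rates in $n$ that improve with $k$. Jin and Andersson (2020) identified the relative error of one adaptive quadrature as $O(n^{-\lceil k/3\rceil})$. From a stochastic version of this bound, Stringer and Bilodeau (2022) recommended $\lceil 1.5\log_n m-2\rceil$ nodes. Ogden (2017) showed that the error in the score is what matters, and found the Laplace approximation adequate in a logistic model when $m=o(n^4)$. Theory for the exact likelihood with canonical links is given by Jiang et al. (2022) and Gao et al. (2026).

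Our starting point is Ning, Hui and Welsh (2024). For canonical links, they proved that the PQL estimator of a fixed effect partnered with a random effect is asymptotically normal around the truth when $m=o(n^2)$. They conjectured that other links could be handled by changing the iterative weights. Their conditions bound these weights away from zero, which no binary model with normal random effects does. The substantive question is therefore whether their conclusion holds for such models, as their logistic simulations suggest. They also showed that the error in predicting a random effect can be asymptotically a normal scale mixture, with the inverse iterative weight as the mixing variable. For the probit link this variable has infinite mean once the random effect variance reaches one. For the complementary log-log link it always has infinite mean.

We show that this divergence changes the asymptotic theory of all three approximations. Call a cluster *saturated* if its responses are all equal. Saturated clusters become rare as $n$ grows, but under these two links their integrands never become normal. We determine when they, together with nearly saturated clusters, dominate the bias, and we compute that bias. The analogue of the fixed effects theorem of Ning et al. (2024) is false for the probit link with variance above one, and for the complementary log-log link with any variance. The bounds for a single integral quoted above remain correct, but they cannot be summed over clusters.

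The results have direct consequences for inference. In the new regime, PQL and Laplace inference for the variance is valid if and only if the observed number of saturated clusters is $o_p(m^{1/2})$. No fixed number of nodes suffices for all polynomial growth rates of $m$, and under the complementary log-log link none suffices for any. Moreover, no bias correction can improve the exponent without relying on the shape of the tails of the random effects distribution.

Several tools are borrowed. The Poisson limit of highly imbalanced binomial regression under general links is studied by Sei (2014). Our calculation for rare counts parallels the occupancy theory surveyed by Gnedin et al. (2007). The degree counting in Lemma 2 adapts that of Jin and Andersson (2020) to scores. Section 4 uses moment matching (Lepski et al., 1999) and Taylor correction with sample splitting (Jiao and Han, 2020).

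Section 2 defines the model and estimators. Section 3 treats normal random effects, and Section 4 an unknown random effects distribution. Section 5 is a discussion. All proofs are in the supplementary material that follows the references.

## 2 Binary Mixed Models

A dot marks a true value. For clusters $i=1,\dots,m$ and units $j=1,\dots,n$, the responses $y_{ij}\in\{0,1\}$ are independent given the covariates and random effects, with success probabilities
$$F(x_i^\top\dot\beta+w_{ij}^\top\dot\gamma+\dot b_i),\qquad \dot b_i\overset{i.i.d.}{\sim}N(0,\dot\sigma^2).$$
Here $x_i$ holds the cluster-level covariates, including the intercept, and $w_{ij}$ holds the within-cluster covariates, which may be absent. Put $\tau=\log\sigma^2$ and $\theta=(\beta,\tau,\gamma)$.

Write $l_1=\log F$ and $l_0=\log(1-F)$, and define
$$h_i(u)=\sum_{j=1}^n l_{y_{ij}}(u+w_{ij}^\top\gamma)-\frac{(u-x_i^\top\beta)^2}{2\sigma^2}-\frac12\log(2\pi\sigma^2).$$
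The log-likelihood of cluster $i$ is $\Lambda_i(\theta)=\log\int e^{h_i(u)}du$. Let $\hat u_i$ maximize $h_i$, and let $J_i=-h_i''(\hat u_i)$. Both depend on $\theta$.

Let $z_1,\dots,z_k$ be the Gauss–Hermite nodes. Their weights $\omega_r>0$ are scaled so that $\sum_r\omega_rf(z_r)=\int f$ whenever $f(z)e^{z^2/2}$ is a polynomial of degree below $2k$. The approximate log-likelihoods are
$$\Lambda_i^{(0)}=h_i(\hat u_i),\qquad \Lambda_i^{(k)}=\log\Big\{J_i^{-1/2}\sum_{r=1}^k\omega_r\,e^{h_i(\hat u_i+J_i^{-1/2}z_r)}\Big\}\quad(k\ge1).$$
Let $\hat\theta_k$ be any maximizer of $\sum_i\Lambda_i^{(k)}$ over the parameter set $\Theta$. The case $k=1$ is the Laplace approximation. The case $k=0$ is PQL with $\sigma^2$ estimated by the mean square of the predicted random effects, the update used by Ning et al. (2024).

We assume the following.

- **(C1)** The $x_i$ are i.i.d. and bounded, and $V=E(x_1x_1^\top)$ is positive definite. The $w_{ij}$ are i.i.d. and bounded, with positive definite covariance matrix. The $x_i$, $w_{ij}$ and $\dot b_i$ are mutually independent.
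- **(C2)** $\Theta$ is a compact box with $\dot\theta$ in its interior.
- **(C3)** The link is logit, probit or complementary log-log (cloglog). That is, $F(v)$ equals $(1+e^{-v})^{-1}$, $\Phi(v)$ or $1-\exp(-e^v)$.

The random effects are not assumed bounded, and no relation is imposed between $m$ and $n$. The logit link is included for comparison.

Let $D_i=1$ if all responses in cluster $i$ are one, $D_i=-1$ if all are zero, and $D_i=0$ otherwise. The saturation probability is $\pi_n=P(D_1\neq0)$. Each link has a tail index $\alpha$ and a level $L$ of the linear predictor near which saturation begins:

| Link | $\alpha$ | $L$ |
|---|---|---|
| logit | $\infty$ | $\log n$ |
| probit | $\dot\sigma^{-2}$ | $(2\log n)^{1/2}$ |
| cloglog | $0$ | $\log\log n$ |

For probit and cloglog, Lemma 5 below gives
$$\pi_n=\exp\Big\{-(1+o(1))\frac{L^2}{2\dot\sigma^2}\Big\}=n^{-\alpha+o(1)}.\tag{1}$$
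Finally, let $\rho_k=\lceil k/3\rceil+1$. In a typical cluster, the error in the score for $(\beta,\tau)$ is $O_p(n^{-\rho_k})$. The results depend on whether $\alpha$ is smaller than $\rho_k$.

## 3 Normal Random Effects

### 3.1 A Counterexample

Take the probit link with only an intercept, $\dot\beta=0$ and $\dot\sigma^2=1$. Then $\Phi(\dot b_i)$ is uniform, so the number of zeros in a cluster is uniform on $\{0,\dots,n\}$. In particular $\pi_n=2/(n+1)$.

Consider a cluster with a fixed number $s$ of zeros. After centring and rescaling, its integrand converges to a multiple of $\exp(-e^{-t}-at)$, where $a=s+\sigma^{-2}$. This function integrates to $\Gamma(a)$, and its Laplace approximation is Stirling's formula. The error of Stirling's formula at $a$ depends on $\sigma$ and does not vanish as $n$ grows.

Each value of $s$ has probability $1/(n+1)$, so the average score error is of order $n^{-1}$, although the error in a typical cluster is $O_p(n^{-2})$. Theorem 1 makes this precise. The Laplace estimator of $\dot\sigma^2$ has asymptotic bias
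$$-2\{\log(2\pi)-1+\psi(1)\}/n\approx-0.52/n,$$
where $\psi$ is the digamma function.

### 3.2 Main Result

For $a>0$, let $g_a(z)=a(1-e^{-z/\sqrt a}-z/\sqrt a)$. When method $k$ is applied to $\int\exp(-e^{-t}-at)\,dt$, its error on the log scale is
$$e_0(a)=a\log a-a-\log\Gamma(a),\qquad e_k(a)=e_0(a)-\tfrac12\log a+\log\sum_r\omega_re^{g_a(z_r)}\quad(k\ge1).$$
Write $(\alpha)_s=\alpha(\alpha+1)\cdots(\alpha+s-1)$, with $(\alpha)_0=1$, and define
$$C_k(\alpha)=\alpha\sum_{s=0}^\infty\frac{(\alpha)_s}{s!}\,e_k'(s+\alpha),\qquad 0<\alpha<\rho_k.$$
Set $C_0(0)=1$, and $C_k(0)=1/2$ for all $k\ge1$.

**Theorem 1.** *Assume (C1)–(C3). Fix $k\ge0$ and suppose $\alpha<\rho_k$. As $m,n\to\infty$ at any relative rates,*

*(a)* $\displaystyle\hat\beta_k-\dot\beta=V^{-1}\Big\{\frac1m\sum_{i=1}^mx_i\dot b_i-\frac{C_k(\alpha)\dot\sigma^2}{L}E(x_1D_1)\Big\}+o_p\big(m^{-1/2}+\pi_n/L\big),$

*(b)* $\displaystyle\hat\sigma_k^2-\dot\sigma^2=\frac1m\sum_{i=1}^m(\dot b_i^2-\dot\sigma^2)-2C_k(\alpha)\dot\sigma^2\pi_n+o_p\big(m^{-1/2}+\pi_n\big).$

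The first term in each expansion is the error that would remain if the random effects were observed. The second is the saturation bias. The next result shows that its constant does not vanish, apart from possible isolated values of $\alpha$ when $k\ge2$.

**Proposition 1.** *For every $k$, the series $C_k$ converges and is real analytic on $(0,\rho_k)$, and $C_k(\alpha)\to C_k(0)$ as $\alpha\downarrow0$. Hence its zeros, if any, are isolated. For $k\in\{0,1\}$,*
$$C_k(\alpha)=\alpha\int_0^\infty\Big(\frac1{1-e^{-t}}-\frac1t-\frac k2\Big)\frac{dt}{(e^t-1)^\alpha}>0.$$

On the other side of the transition, the rate suggested by typical clusters holds up to an arbitrarily small power of $n$.

**Theorem 2.** *Assume (C1)–(C3), fix $k\ge0$ and $\zeta>0$, and let $m,n\to\infty$.*

*(a) If $\alpha\ge\rho_k$, both expansions in Theorem 1 hold with the bias terms deleted and with remainder $o_p(m^{-1/2})+O_p(n^{-\rho_k+\zeta})$.*

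*(b) For every $\alpha$, $\ \hat\gamma_k-\dot\gamma=O_p\{(mn)^{-1/2}+n^{-\min(\alpha+1,\rho_k)+\zeta}\}$.*

For the probit link, the transition is therefore at $\dot\sigma^2=1$ for PQL and at $\dot\sigma^2=1/2$ for the Laplace approximation. These correspond to latent intraclass correlations of $1/2$ and $1/3$. Once $\rho_k>\dot\sigma^{-2}$, extra nodes change only the constant in the bias. Part (b) shows that within-cluster effects are much less exposed than cluster-level effects.

For the cloglog link there is no transition. The relative bias of $\hat\sigma_k^2$ is $-2\pi_n$ for PQL and $-\pi_n$ for every $k\ge1$. Fits with different numbers of nodes thus agree to leading order while sharing the same bias.

### 3.3 Validity of Inference

**Corollary 1.** *Under the conditions of Theorem 1, suppose $C_k(\alpha)\ne0$. This always holds for PQL, for the Laplace approximation, and for the cloglog link.*

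*(a) $m^{1/2}(\hat\sigma_k^2-\dot\sigma^2)\overset{D}{\to}N(0,2\dot\sigma^4)$ if and only if $m\pi_n^2\to0$. If $m\pi_n^2\to\infty$, then $m^{1/2}|\hat\sigma_k^2-\dot\sigma^2|\to\infty$ in probability.*

*(b) Suppose the intercept is the only fixed effect, with $\dot\beta\ne0$ in the probit case. Then $m^{1/2}(\hat\beta_k-\dot\beta)\overset{D}{\to}N(0,\dot\sigma^2)$ if and only if $m\pi_n^2/L^2\to0$. If $m\pi_n^2/L^2\to\infty$, then $m^{1/2}|\hat\beta_k-\dot\beta|\to\infty$ in probability.*

In the divergent cases, the coverage of the usual Wald intervals tends to zero. The condition in (a) says that the number of saturated clusters is $o_p(m^{1/2})$, and this number can be read from the data.

Part (b) answers the question raised by Ning et al. (2024). Let $m\asymp n^\kappa$ with $0<\kappa<2$, which their rate condition allows. Then PQL inference for the intercept fails under the probit link whenever $\kappa>2/\dot\sigma^2$, and under the cloglog link for every $\kappa$.

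The table summarizes how large $m$ may be for valid inference on $(\beta,\sigma^2)$.

| Link | PQL | Laplace | $k$ nodes |
|---|---|---|---|
| logit | $n^2$ | $n^4$ | $n^{2\rho_k}$ |
| probit | $n^{2\min(1,\dot\sigma^{-2})}$ | $n^{2\min(2,\dot\sigma^{-2})}$ | $n^{2\min(\rho_k,\dot\sigma^{-2})}$ |
| cloglog | $e^{(\log\log n)^2/\dot\sigma^2}$ | $e^{(\log\log n)^2/\dot\sigma^2}$ | $e^{(\log\log n)^2/\dot\sigma^2}$ |

Inference is valid if $m$ is below the entry raised to the power $1-\zeta$, for some $\zeta>0$. Where Corollary 1 applies, it is invalid if $m$ exceeds the entry raised to the power $1+\zeta$.

### 3.4 Prediction Gap

The same clusters determine the unconditional mean squared error of prediction.

**Theorem 3.** *Assume (C1)–(C3) and $\alpha<1$. Let $b_i^*$ be the conditional mean of $\dot b_i$ given the data, computed at $\dot\theta$. As $n\to\infty$, $b_i^*-\dot b_i=O_p(n^{-1/2})$, but*
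$$E(b_i^*-\dot b_i)^2\sim\Gamma(1+\alpha)\,\Gamma(1-\alpha)\,\dot\sigma^4\,\pi_n/L^2.$$

No predictor has smaller mean squared error than $b_i^*$. By (1), an interval built from the unconditional mean squared error is therefore wider than necessary by a power of $n$.

### 3.5 Restoring Valid Inference

The accuracy of each approximation is controlled by the minority count $s_i=\min(\sum_jy_{ij},\,n-\sum_jy_{ij})$. This suggests a hybrid estimator in the spirit of Lai and Shih (2003).

**Theorem 4.** *Assume (C1)–(C3) and fix $k\ge0$. Maximize*
$$\sum_{i:\,s_i<t}\Lambda_i+\sum_{i:\,s_i\ge t}\Lambda_i^{(k)}$$
*over $\Theta$, where $t^{\rho_k}/(m^{1/2}\log^2n)\to\infty$. Then for all three links, as $m,n\to\infty$ at any relative rates, both expansions in Theorem 1 hold with no bias term and with remainder $o_p(m^{-1/2})$.*

Taking $t=\infty$ gives the maximum likelihood estimator, so the hybrid is asymptotically equivalent to it for $(\beta,\sigma^2)$. If $t=o(n)$, the proportion of clusters integrated exactly tends to zero.

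## 4 Unknown Random Effects Distribution

The exact likelihood avoids the bias by using normality to extrapolate into the saturated region. One might hope to avoid it without this extrapolation, since large clusters reveal most of their random effects. We show that this is impossible.

Consider the model without covariates, with success probability $F(u_i)$ in cluster $i$. The $u_i$ are i.i.d. with density $f$, and the target is the intercept $\beta(f)=\int uf(u)\,du$. Let $f_0$ be the $N(\dot\beta,\dot\sigma^2)$ density, and compute $\pi_n$ under $f_0$. For a fixed $\delta\in(0,1)$, let $\mathcal F$ be the set of densities with $|f/f_0-1|\le\delta$.

**Theorem 5.** *Let the link be probit or cloglog, let $\dot\sigma^2>0$ be arbitrary, and fix $\zeta\in(0,1)$.*

*(a) If $\log m=O(\log n)$, then every sequence of estimators $\tilde\beta$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f\{|\tilde\beta-\beta(f)|\ge\pi_n^{1+\zeta}\}\ge1/2.$$

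*(b) There is an estimator with $\sup_{f\in\mathcal F}E_f|\tilde\beta-\beta(f)|=O(m^{-1/2}+\pi_n^{1-\zeta})$.*

Under the probit link with $m\asymp n^\kappa$, uniform $m^{1/2}$-consistency over $\mathcal F$ is therefore possible if $\kappa<2/\dot\sigma^2$ and impossible if $\kappa>2/\dot\sigma^2$. Under the cloglog link it is impossible for every $\kappa>0$. The lower bound covers jackknife, bootstrap and analytic corrections alike.

## 5 Discussion

Whether large clusters justify PQL, the Laplace approximation or adaptive quadrature depends on how the tail of the link compares with the tail of the random effects. For the logit link the normal tail is much lighter, and the familiar rates hold up to arbitrarily small powers of $n$. For the probit link the tails are comparable, which produces a phase transition. For the cloglog link the upper tail of the link is lighter, and saturated clusters always dominate.

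The results have limits. They concern a scalar random effect, equal cluster sizes and a fixed number of nodes. Theorem 2 gives upper bounds only, and we have not excluded isolated zeros of $C_k$ for $k\ge2$. The limits behind $C_k(\alpha)$ are approached at logarithmic speed and we report no simulations, so these constants should not be used as finite sample corrections. Random slopes are a natural next case, since the geometry of the covariates should then enter the tail index.

# Supplementary Material

Throughout, $n$ is large and $\rho=\rho_k$. The positive constants $C$ and $c$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $m$, $n$, the data or $\theta\in\Theta$.

## S1 Bounds for a Single Cluster

Drop the index $i$. Put $\mu=x^\top\beta$, $v_j=\hat u+w_j^\top\gamma$ and $R=\Lambda^{(k)}-\Lambda$. Let $S_0$ and $S_1$ count the zeros and ones, and let $s=\min(S_0,S_1)$. Call a cluster *exceptional* if the link is cloglog and $S_0=0$, and *ordinary* otherwise.

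### S1.1 The Mode and the Curvature

For each link, $l_0''$ and $l_1''$ are strictly negative. Their tails are as follows.

- **Logit.** $l_0''=l_1''=-F(1-F)$.
- **Probit.** As $v\to\infty$, $l_1^{(d)}(v)\sim(-v)^{d-1}\Phi'(v)$ for $d\ge1$. Also $l_0'(v)=-v+o(1)$, $l_0''(v)\to-1$, and the higher derivatives of $l_0$ stay bounded. The lower tail is symmetric.
- **Cloglog.** $l_0(v)=-e^v$. As $v\to\infty$, $l_1^{(d)}(v)\sim(-e^v)^{d-1}e^v\exp(-e^v)$ for $d\ge0$. As $v\to-\infty$, $l_1(v)-v=-e^v/2+\cdots$ is a convergent power series in $e^v$.

Define $H(v)$ to be $1$, $1+|v|$ and $1+e^v$ for the three links respectively. Bounded shifts of $v$ change $H(v)$ by bounded factors. The list gives
$$|l_y^{(d)}|\le C_dH^{d-2}|l_y''|\ \text{ on }\mathbb R\ \ (d\ge2);\qquad |l_0'|\asymp H,\quad|l_1''|\asymp Hl_1'\ \text{ as }v\to\infty.\tag{S1}$$
The last two relations hold in absolute value as $v\to-\infty$, with $l_0$ and $l_1$ exchanged. The mode solves
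$$\sum_{j:\,y_j=1}l_1'(v_j)=\sum_{j:\,y_j=0}|l_0'(v_j)|+(\hat u-\mu)/\sigma^2.\tag{S2}$$
From now on $H$ means $H(\hat u)$, and $\nu=J/H^2$.

**Lemma 1.**

*(a) $|\hat u|+H\le C\log n$.*

*(b) For fixed $A$ and $d\ge2$, on $|u-\hat u|\le A/H$ we have $-h''(u)\asymp J$ and $\sum_j|l_{y_j}^{(d)}(u+w_j^\top\gamma)|\le CJH^{d-2}$.*

*(c) Every ordinary cluster has $\nu\ge c(s+1)$.*

*(d) For probit and cloglog, $S_0\le n^{1/2}$ implies $L+|\hat u|\le CH$. For probit, so does $S_1\le n^{1/2}$.*

*Proof.* Let $M$ be a large constant.

(a) If $\hat u>M$, then (S2) gives $nl_1'(\hat u-C)\ge1$, so $\hat u\le L+C$. The case $\hat u<-M$ is similar, with $\hat u\ge-\log n-C$ for cloglog.

(b) By (S1), the derivative of $\log|l_y''|$ is $O(H)$ on the relevant range. So each $|l_{y_j}''|$ changes there by a bounded factor. Now apply (S1) again.

(c) If $|\hat u|\le M$, then $J\ge cn$ and $H\le C$. If $\hat u>M$, then (S1) and (S2) give
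$$J\ge cH\sum_{j:\,y_j=1}l_1'(v_j)\ge cH(S_0H+\hat u).$$
For logit and probit $\hat u\ge cH$, while for cloglog $S_0\ge1$. Either way the claim follows. If $\hat u<-M$, then $J\ge cH(S_1H+|\hat u|)$, and $|\hat u|\ge cH$ for all three links.

(d) We have $h'(L/2)\ge n^{3/4-o(1)}-Cn^{1/2}\log n>0$. Hence $\hat u\ge L/2$, and $H\ge1+\hat u$. The last claim follows by symmetry. ∎

### S1.2 The Error in the Score

Put $z=J^{1/2}(u-\hat u)$ and $g(z)=h(u)-h(\hat u)$. Let $\langle\cdot\rangle$, var and cov refer to the density proportional to $e^g$. Let $\langle\cdot\rangle_k$ be the average over the nodes with weights proportional to $\omega_re^{g(z_r)}$.

Let $\partial$ denote differentiation in one coordinate of $\theta$, and define
$$q(z)=(\partial h)(u)-(\partial h)(\hat u),\qquad \kappa=\tfrac12\{g'''(0)q'(0)+q''(0)\},$$
$$T(z)=q(z)+g'(z)\{q'(0)+\kappa z\}.$$
Differentiating $h'(\hat u)=0$ gives $\partial\hat u=J^{-1/2}q'(0)$, and then $\partial\log J^{-1/2}=\kappa$. Therefore, for $k\ge1$,
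$$\partial\Lambda^{(0)}=(\partial h)(\hat u),\qquad\partial\Lambda^{(k)}=(\partial h)(\hat u)+\kappa+\langle T\rangle_k,\qquad\partial\Lambda=(\partial h)(\hat u)+\langle q\rangle.$$
Integration by parts gives $\langle g'\rangle=0$ and $\langle zg'\rangle=-1$, so $\langle q\rangle=\kappa+\langle T\rangle$. Thus
$$\partial R=\begin{cases}-\langle q\rangle=-\kappa-\langle T\rangle,&k=0,\\ \kappa+\langle T\rangle_k-\langle q\rangle=\langle T\rangle_k-\langle T\rangle,&k\ge1.\end{cases}\tag{S3}$$
Since $g'(0)=0$ and $g''(0)=-1$, we also have $T(0)=T'(0)=T''(0)=0$.

For a coordinate of $\gamma$, the covariates are bounded and every summand of $h'$ is decreasing. Hence, for any cluster,
$$|q(z)|\le C|h'(u)|=CJ^{1/2}|g'(z)|.\tag{S4}$$
Write $b=u-x^\top\dot\beta$.

**Lemma 2.** *For an ordinary cluster and $d\in\{1,2\}$,*
$$|\partial_\beta R|\le\frac{C}{H\nu^\rho},\qquad|\partial_\tau R|\le\frac{C(1+|\hat u|)}{H\nu^\rho},\qquad|\partial_\gamma R|\le\frac{CH}{\nu^{\rho-1}},$$
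$$\operatorname{var}(b^d)\le\frac{C(1+|\hat u|)^{2d-2}}{H^2\nu},\qquad|\operatorname{cov}(b^d,\partial_\gamma h)|\le C\log n.$$

*Proof.* Put $\epsilon=\nu^{-1/2}$, which is bounded by Lemma 1(c). Let $K$ equal $1/H$, $(1+|\hat u|)/H$ or $\nu H$, according as $\partial$ refers to $\beta$, $\tau$ or $\gamma$. The first three claims then say $|\partial R|\le CK\epsilon^{2\rho}$.

By Lemma 1(b), on $|z|\le A/\epsilon$,
$$-g''\asymp1,\qquad g^{(d)}=O(\epsilon^{d-2})\ \ (d\ge2),\qquad q^{(d)}=O(K\epsilon^d)\ \ (d\ge1).$$
So $\kappa=O(K\epsilon^2)$, and $T^{(d)}=O(K\epsilon^d)$ on this range for $d\ge3$. Choose $A$ so that the range contains $[-1,1]$ and all the nodes.

Concavity now gives $\int e^g\ge c$ and $g(z)\le C-c|z|$. As $g'$ has constant sign on each half-line, integration by parts gives
$$\int_{|z|\ge Z}(1+z^4)(1+|g'|)e^g\,dz\le Ce^{-cZ},\qquad Z\ge0.\tag{S5}$$
On the whole line, $|q|+|T|\le CK\epsilon(1+z^2)(1+|g'|)$. This follows from (S4) for $\gamma$, and because $q$ is at most quadratic for $\beta$ and $\tau$.

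The function $b^d$ differs from its value at the mode by at most $C(1+|\hat u|)^{d-1}\epsilon(1+z^2)/H$. With (S5) and Lemma 1(a), this proves the variance and covariance bounds. We also obtain $|\partial R|\le CK$, which suffices unless $\epsilon$ is small.

For small $\epsilon$, (S5) shows that $|z|>\epsilon^{-1/3}$ contributes less than any power of $\epsilon$. On $|z|\le\epsilon^{-1/3}$, the Taylor terms of $g(z)+z^2/2$ are bounded multiples of $\epsilon^dz^{d+2}$ with $d\ge1$. Those of $T/K$ are bounded multiples of $\epsilon^dz^d$ with $d\ge3$. Consequently
$$e^g=e^{-z^2/2}\Big\{\sum_{0\le d<2\rho-2}\epsilon^dP_d(z)+O\big(\epsilon^{2\rho-2}(1+|z|)^C\big)\Big\},$$
$$K^{-1}Te^g=e^{-z^2/2}\Big\{\sum_{3\le d<2\rho}\epsilon^dP_d^*(z)+O\big(\epsilon^{2\rho}(1+|z|)^C\big)\Big\}.$$
The polynomials have bounded coefficients and the parity of $d$, with $\deg P_d\le3d$ and $\deg P_d^*\le3d-6$. In addition $\langle T\rangle=O(K\epsilon^3)$, which settles $k=0$ by (S3).

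Let $k\ge1$. The odd terms vanish under both the integral and the symmetric quadrature rule. The even terms have degree at most $6(\rho-2)\le2k-2$, so the rule integrates them exactly. The numerators of $\langle T\rangle_k$ and $\langle T\rangle$ therefore differ by $O(K\epsilon^{2\rho})$, and the denominators by $O(\epsilon^{2\rho-2})$. The numerators are $O(K\epsilon^3)$ and the denominators are bounded below. The claim follows from (S3). ∎

## S2 Nearly Saturated Clusters

Limits in this section are as $n\to\infty$, uniformly in $\theta\in\Theta$ and the covariates.

**Lemma 3.** *For the probit link, let $S_0=s$ be fixed and put $a=s+\sigma^{-2}$. Then*
$$\partial_\tau R=-\sigma^{-2}e_k'(a)+o(1),\qquad L\,\partial_\beta R=-x\sigma^{-2}e_k'(a)+o(1),\qquad L^2\operatorname{var}(b)=\psi'(a)+o(1).$$
*If instead $S_1=s$, only the sign of the second limit changes.*

*Proof.* For large $C$ we have $h'(L-C)>0>h'(L+C)$, so $\hat u=L+O(1)$. By (S2), $\sum_{y_j=1}l_1'(v_j)=L\{a+o(1)\}$. For bounded $t$ and $d\ge1$,
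$$l_1^{(d)}(v_j+t/L)=(-L)^{d-1}e^{-t}\,l_1'(v_j)\{1+o(1)\}.$$
The remaining terms of $h$ have total first derivative $-L\{a+o(1)\}$ and bounded higher derivatives. Hence $J\sim aL^2$, and $g-g_a$ tends to zero locally uniformly, together with its first three derivatives.

For $\tau$, the quadratic $q(z)$ converges coefficientwise to $\sigma^{-2}z/\sqrt a$. For $\beta$, $Lq(z)$ converges to $x$ times this function. By (S5) we may pass to the limit in the first expression on each line of (S3).

Now apply (S3) to the family $h(t)=-e^{-t}-at$, with parameter $a$. Its standardized form is $g_a$, its error is $e_k(a)$, and its $q$ is $-z/\sqrt a$. Since (S3) is linear in $q$, the first two limits follow. The third holds because the logarithm of a Gamma$(a)$ variable has variance $\psi'(a)$. The last statement follows from the symmetry $u\mapsto-u$. ∎

**Lemma 4.** *For an exceptional cluster, put $\ell(u)=\sum_jl_1(u+w_j^\top\gamma)$. Let $\kappa^*=0$ if $k=0$, and let $\kappa^*$ be the value of $\ell'\ell'''/\{2(\ell'')^2\}$ at $\hat u$ if $k\ge1$. Then $\kappa^*$ is bounded, and*
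$$\partial_\tau R=\kappa^*-1+o(1),\qquad L\,\partial_\beta R=x(\kappa^*-1)+o(1),\qquad L^2\operatorname{var}(b)=\sigma^4+o(1).$$
*Also $\operatorname{var}(b^2)=O(1)$, and $|\partial_\gamma R|+|\operatorname{cov}(b^d,\partial_\gamma h)|=O(\log n)$ for $d\in\{1,2\}$.*

*For each small $\delta>0$ there is an event, determined by the $w_j$ and of probability at least $1-e^{-c_\delta n}$, on which $|\kappa^*-1/2|\le C\delta+o(1)$ whenever $k\ge1$ and $|\gamma-\dot\gamma|\le\delta$.*

*Proof.* Again $h'(L-C)>0>h'(L+C)$, so $\hat u=L+O(1)$ and $H\asymp\log n$. Put
$$\lambda=\ell'(\hat u)=(\hat u-\mu)/\sigma^2\sim L/\sigma^2.$$
The tail formula for $l_1$ gives $|\ell^{(d)}(\hat u)|\asymp\lambda H^{d-1}$ for $d\ge0$. So $\kappa^*$ is bounded, $J\sim-\ell''(\hat u)\asymp\lambda H$, and $\nu\asymp\lambda/H\to0$. By (S1), for $0\le\xi\le1$,
$$\lambda(e^{cH\xi}-1)\le h'(\hat u-\xi)\le\lambda e^{CH\xi}.\tag{S6}$$

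*The integral.* Put $t=\lambda(u-\hat u)$. Then
$$h(u)-h(\hat u)=\ell(u)-\ell(\hat u)-t-t^2/(2\sigma^2\lambda^2).$$
For $t>0$ we have $0\le\ell(u)-\ell(\hat u)\le|\ell(\hat u)|\to0$. For fixed $t<0$, integrating (S6) shows that $h(u)-h(\hat u)\to-\infty$. Concavity gives exponential domination, so $t$ converges to a standard exponential variable, with all moments.

This proves the two variance statements. It also gives $\langle q\rangle\to1$ for $\tau$, since then $q=t+t^2/(2\sigma^2\lambda^2)$. Integration by parts gives $\langle(1+t^2)|h'|\rangle=O(\lambda)$. With (S4), this bounds the covariances and shows that $\langle|q|\rangle=O(\lambda)$ for $\gamma$.

*The quadrature.* At least one node is nonnegative. At such a node,
$$|g'(z_r)|\le\lambda J^{-1/2}+C/J\to0,$$
and so $g(z_r)\to0$. At a negative node, (S6) gives $g(z_r)\le-\exp(c\nu^{-1/2})$ and $|g'(z_r)|\le\exp(C\nu^{-1/2})$. Hence $\langle|g'|\rangle_k\to0$.

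For $\tau$, we have $q'(0)=\lambda J^{-1/2}\to0$ and $q''\to0$. For $k\ge1$ it follows that $\kappa=\kappa^*+o(1)$ and $\langle T\rangle_k\to0$. Now (S3) gives the limit of $\partial_\tau R$ for every $k$. For $\beta$, $Lq=xt\{1+o(1)\}$, and the same argument applies. For $\gamma$, Lemma 1(b) gives $q'(0)=O(J^{1/2})=O(H)$ and $\kappa=O(H)$. Then (S3) and (S4) give $\partial_\gamma R=O(H)$.

*The value of $\kappa^*$.* Take the event that at least $c_\delta'n$ of the $w_j^\top\dot\gamma$ lie within $\delta$ of the essential infimum of their distribution. For small $c_\delta'>0$, Hoeffding's inequality gives the stated probability.

On this event, at least $c_\delta'n$ of the $v_j$ lie within $C\delta$ of $\min_jv_j$. Since $\ell'(\hat u)=O(L)$, this forces $\min_je^{v_j}\ge e^{-C\delta}\{1-o(1)\}\log n$. The terms with $e^{v_j}>(1+\delta)\log n$ contribute $o(1)$ in total to each of $\ell'$, $\ell''$ and $\ell'''$. Therefore, for $d\in\{2,3\}$,
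$$\ell^{(d)}(\hat u)=(-\log n)^{d-1}\lambda\{1+O(\delta)+o(1)\},$$
which proves the last claim. ∎

## S3 Distribution of the Counts

**Lemma 5.** *For probit and cloglog, (1) holds. For fixed $r\ge0$, uniformly in $x$,*
$$P(S_0=r\mid x)/P(S_0=0\mid x)\to(\alpha)_r/r!.$$
*For probit the same holds for $S_1$. For both links, $P(s<t)\le C_\zeta\pi_nt^{\alpha+\zeta}$ for all $t\ge1$ and $\zeta>0$.*

*If $S$ is either count under logit, or $S=S_1$ under cloglog, then $P(S<t)\le C_A(t/n)^A$ for all $t\ge1$ and $A>0$.*

*Proof.* Given $x$ and $\dot u=x^\top\dot\beta+\dot b$, the count $S_0$ is binomial with probability $p(\dot u)$, where $p(u)=E\{1-F(u+w^\top\dot\gamma)\}$. Let $\Pi_x$ be the distribution function of $p(\dot u)$ given $x$.

At $t=p(u)$, the derivative $d\log\Pi_x(t)/d\log t$ equals the normal hazard at $u$ divided by $-p'(u)/p(u)$. As $u\to\infty$, the numerator is asymptotic to $u/\dot\sigma^2$. The denominator is a weighted average of $|l_0'(u+w^\top\dot\gamma)|$. It is asymptotic to $u$ for probit, and at least $ce^u$ for cloglog.

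So this logarithmic derivative tends to $\alpha$, uniformly in $x$. Hence $\Pi_x(y/n)/\Pi_x(1/n)\to y^\alpha$ locally uniformly in $y>0$, and this ratio is at most $C_\zeta(1+y)^{\alpha+\zeta}$ for all $y>0$.

Let $U_{(r+1)}$ be the $(r+1)$th smallest of $n$ independent uniform variables. Then
$$P(S_0\le r\mid x)=E\,\Pi_x(U_{(r+1)}).$$
The variable $nU_{(r+1)}$ converges in law to Gamma$(r+1)$, and its $d$th moment is at most $C_d(r+1)^d$. Thus $P(S_0\le r\mid x)/\Pi_x(1/n)$ tends to $\Gamma(r+1+\alpha)/r!$ for fixed $r$, and is at most $C_\zeta(r+1)^{\alpha+\zeta}$ for all $r$. Differencing in $r$ gives the stated ratio. The count $S_1$ under probit is symmetric.

In the remaining tails, the denominator above is bounded, so the logarithmic derivative tends to infinity. Then $\Pi_x(t)\le C_At^A$ for every $A$, and the same formula gives the last claim.

Finally, $p^{-1}(1/n)=L+O(1)$ and the normal tail give (1). Combining the bounds for $S_0$ and $S_1$ gives the bound for $s$. ∎

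Summing over dyadic ranges of $s$ gives, for all three links and $d\ge0$,
$$E(s+1)^{-d}\le n^{-\min(\alpha,d)+o(1)}.\tag{S7}$$

For probit and cloglog we need a bound without logarithmic losses. For $d>\alpha$, define
$$B_d=\sup_\Theta\,\{1+(L+|\hat u|)/H\}^2\,\nu^{-d}$$
on ordinary clusters, and $B_d=0$ on exceptional ones. We claim that, for fixed $t\ge0$,
$$E(B_d;\,s\ge t)\le C\pi_n(t+1)^{-c}+o(\pi_n).\tag{S8}$$
Where Lemma 1(d) applies, $B_d\le C(s+1)^{-d}$, and dyadic summation with $\zeta<d-\alpha$ gives the first term. Elsewhere $B_d\le C(s+1)^{-d}\log^2n$. The event $s>n^{1/2}$ then contributes $O(\pi_nn^{-c}\log^2n)$. Under cloglog, the event $S_1\le n^{1/2}$ contributes $O(n^{-1}\log^2n)$. This proves (S8).

Under cloglog, $P(1\le S_0<t)=o(\pi_n)$ for every fixed $t$. Letting $t$ grow in (S8) therefore gives
$$EB_d=o(\pi_n)\quad\text{for the cloglog link.}\tag{S9}$$

## S4 Proofs of the Results in Section 3

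### S4.1 Expansion of the Estimator

Let $\hat\theta$ maximize $\sum_i(\Lambda_i+R_i)$ over $\Theta$. Here $R_i$ is as above, except that it is zero for clusters integrated exactly in Theorem 4. Put $\bar R=m^{-1}\sum_iR_i$ and $V_m=m^{-1}\sum_ix_ix_i^\top$, and define
$$\Delta_1=E\sup_\Theta(|\partial_\beta R_1|+|\partial_\tau R_1|),\qquad\Delta_2=\frac{\log n}{n}\,E\sup_\Theta|\partial_\gamma R_1|.$$

**Lemma 6.** *If $\Delta_1+\Delta_2\to0$, then $\hat\theta\to\dot\theta$ in probability, and*
$$V_m(\hat\beta-\dot\beta)=m^{-1}\sum_ix_i\dot b_i+\hat\sigma^2\partial_\beta\bar R(\hat\theta)+o_p(m^{-1/2}+\Delta_1/L)+O_p(\Delta_2),$$
$$\hat\sigma^2=m^{-1}\sum_i\dot b_i^2+2\hat\sigma^2\partial_\tau\bar R(\hat\theta)+o_p(m^{-1/2}+\Delta_1)+O_p(\Delta_2),$$
$$\hat\gamma-\dot\gamma=O_p\{(mn)^{-1/2}+\Delta_1n^{-1}\log n+\Delta_2\}.$$

*Proof.* Let $\eta_n=E\sup_\Theta\{\operatorname{var}(b)+\operatorname{var}(b^2)\}$. For logit and probit, Lemmas 1 and 2 and (S7) give $\eta_n=O(n^{-c})$. For cloglog, Lemmas 2 and 4 and (S9) give $\eta_n=O(\pi_n)$. In all cases $L\eta_n\to0$.

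We use the identity $\partial\langle b^d\rangle=\operatorname{cov}(b^d,\partial h)$. Both $\partial_\beta h$ and $\partial_\tau h$ are combinations of $1$, $b$ and $b^2$ with bounded coefficients. So the derivatives of $\langle b^d\rangle$ in $(\beta,\tau)$ are at most $C\{\operatorname{var}(b)+\operatorname{var}(b^2)\}$. By Lemmas 2 and 4, its derivatives in $\gamma$ are $O(\log n)$, as are the mixed derivatives $\partial_\beta\partial_\gamma\Lambda$ and $\partial_\tau\partial_\gamma\Lambda$. Put $\hat d=|\hat\beta-\dot\beta|+|\hat\tau-\dot\tau|$.

*Step 1: the within-cluster effects.* The inequality of Brascamp and Lieb (1976) states that $\operatorname{var}(f)\le\langle(f')^2/(-h'')\rangle$ under a density proportional to $e^h$ with $h''<0$. Put $W_j=-l_{y_j}''(u+w_j^\top\gamma)$. For a unit vector $a$, the inequality gives
$$-a^\top(\partial_\gamma^2\Lambda)a=\Big\langle\sum_jW_j(a^\top w_j)^2\Big\rangle-\operatorname{var}(a^\top\partial_\gamma h)\ge\Big\langle\min_\xi\sum_jW_j(a^\top w_j-\xi)^2\Big\rangle\ge0.$$

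With probability bounded away from zero, a cluster has $s\ge n/4$ and the sample covariance of its $w_j$ is at least $cI$. For such a cluster, $|\hat u|\le C$ by (S2). By (S5), at least half the mass of $e^h$ then lies in a fixed bounded interval, on which all $W_j\ge c$. The right side above is thus at least $cn$ throughout $\Theta$.

It follows that, with probability tending to one, $-\sum_i\partial_\gamma^2\Lambda_i\ge cmnI$ on $\Theta$. Optimality gives $(\hat\gamma-\dot\gamma)^\top\sum_i\partial_\gamma(\Lambda_i+R_i)(\hat\theta)\ge0$. Hence
$$cmn|\hat\gamma-\dot\gamma|\le\Big|\sum_i\partial_\gamma\Lambda_i(\hat\beta,\hat\tau,\dot\gamma)\Big|+\Big|\sum_i\partial_\gamma R_i(\hat\theta)\Big|.$$
The score $\partial_\gamma\Lambda_i(\dot\theta)$ is a conditional expectation of the score with $\dot b_i$ observed. It therefore has mean zero and variance $O(n)$. We conclude that
$$|\hat\gamma-\dot\gamma|=O_p\{(mn)^{-1/2}+\hat d\,n^{-1}\log n+\Delta_2/\log n\}.\tag{S10}$$

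*Step 2: the conditional moments.* Let $A_1=m^{-1}\sum_ix_i\langle b\rangle_{(i)}$ and $A_2=m^{-1}\sum_i\langle b^2\rangle_{(i)}$, where $(i)$ labels the cluster. At $\dot\theta$, the difference $\langle b^d\rangle_{(i)}-\dot b_i^d$ has mean zero given the data and variance at most $\eta_n$. The derivative bounds above then give, at $(\beta,\tau,\hat\gamma)$ and uniformly in $(\beta,\tau)$,
$$\Big|A_1-\frac1m\sum_ix_i\dot b_i\Big|+\Big|A_2-\frac1m\sum_i\dot b_i^2\Big|=o_p(m^{-1/2})+O_p(\eta_n)(|\beta-\dot\beta|+|\tau-\dot\tau|)+O(|\hat\gamma-\dot\gamma|\log n).\tag{S11}$$

*Step 3: the estimating equations.* Write $\delta=\beta-\dot\beta$. The derivatives of $m^{-1}\sum_i(\Lambda_i+R_i)$ in $\beta$ and $\tau$ are
$$\frac{A_1-V_m\delta}{\sigma^2}+\partial_\beta\bar R,\qquad\frac{A_2-2\delta^\top A_1+\delta^\top V_m\delta}{2\sigma^2}-\frac12+\partial_\tau\bar R.$$
At $\gamma=\hat\gamma$, (S10) and (S11) show that these converge uniformly in probability to the gradient of
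$$-\frac\tau2-\frac{\dot\sigma^2+\delta^\top V\delta}{2\sigma^2}.$$
The increments of the criterion therefore converge uniformly to those of this function, whose unique maximizer is $(\dot\beta,\dot\tau)$. This proves consistency.

With probability tending to one, both derivatives vanish at $\hat\theta$. That is,
$$V_m(\hat\beta-\dot\beta)=A_1+\hat\sigma^2\partial_\beta\bar R,\qquad\hat\sigma^2=A_2+2\hat\sigma^2\partial_\tau\bar R+o_p(\hat d).$$
By (S10) and (S11), $\hat d=O_p(m^{-1/2}+\Delta_1+\Delta_2)$. Substitute this back into (S10) and (S11), and use $L\eta_n\to0$ and $Ln^{-1}\log^2n\to0$. The three claims follow. ∎

### S4.2 Proof of Theorems 1 and 2

By Lemmas 1, 2 and 4 and (S7),
$$\Delta_1\le n^{-\min(\alpha,\rho)+o(1)},\qquad\Delta_2\le n^{-\min(\alpha+1,\rho)+o(1)}.$$
When $\alpha<\rho$, Lemma 2 gives $L|\partial_\beta R|+|\partial_\tau R|\le CB_\rho$ on ordinary clusters. Then (S8) and Lemma 4 sharpen the first bound to $\Delta_1=O(\pi_n)$. So Lemma 6 applies in all cases, and Theorem 2 follows.

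Now let $\alpha<\rho$. By (1), $\Delta_2=o(\pi_n/L)$. By Lemma 6, Theorem 1 will follow from
$$\begin{aligned}\partial_\tau\bar R(\hat\theta)&=-C_k(\alpha)\pi_n+o_p(\pi_n+m^{-1/2}),\\ L\,\partial_\beta\bar R(\hat\theta)&=-C_k(\alpha)E(x_1D_1)+o_p(\pi_n+m^{-1/2}).\end{aligned}\tag{S12}$$
We use the following fact. An average of $m$ bounded i.i.d. variables, each vanishing outside an event of probability $O(\pi_n)$, differs from its mean by $O_p\{(\pi_n/m)^{1/2}\}=o_p(m^{-1/2})$.

*Probit.* Fix $t$. By (S8), the clusters with $s_i\ge t$ contribute to each left side of (S12) a term with expected absolute value at most $C\pi_nt^{-c}+o(\pi_n)$.

For each $r<t$, apply Lemma 3 at $\hat\theta$, noting that $\hat\sigma^{-2}\to\alpha$ in probability. By Lemma 5 and the fact above, the clusters with $s_i=r$ contribute
$$-\alpha\frac{(\alpha)_r}{r!}e_k'(r+\alpha)\,\pi_n\qquad\text{and}\qquad-\alpha\frac{(\alpha)_r}{r!}e_k'(r+\alpha)\,E(x_1D_1)$$
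respectively, up to $o_p(\pi_n+m^{-1/2})$. Sum over $r<t$ and let $t\to\infty$. The series converges by Proposition 1, proved below, and (S12) follows.

*Cloglog.* By (S9), the ordinary clusters contribute $o_p(\pi_n)$. By Lemma 5, $P(D_1=-1)=o(\pi_n)$. Fix $\delta>0$. Exceptional clusters outside the event in Lemma 4 have bounded contributions and probability $o(\pi_n)$.

With probability tending to one, $|\hat\gamma-\dot\gamma|\le\delta$. Every other exceptional cluster then has $\kappa^*-1=-C_k(0)+O(\delta)+o(1)$. Apply Lemma 4 and the fact above, and let $\delta\to0$. This gives (S12). ∎

### S4.3 Proof of Proposition 1

The proof of Lemma 2 applies to $h(t)=-e^{-t}-at$, with $\nu=a$ and $K=1$. It gives $e_k'(a)=O(a^{-\rho})$ as $a\to\infty$.

For $k\ge1$, the sum $Q(a)=\sum_r\omega_re^{g_a(z_r)}$ is an entire function of $a^{-1/2}$. It is even in $a^{-1/2}$ by symmetry of the nodes, so it is entire in $1/a$. It is positive for $0<a\le\infty$. By Stirling's series, $e_k'(a)$ therefore has an asymptotic expansion in powers of $1/a$ in the right half-plane, and the bound $O(|a|^{-\rho})$ holds there too.

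Since $|(\alpha)_s/s!|\le Cs^{\operatorname{Re}\alpha-1}$, the series $C_k$ converges uniformly in a complex neighbourhood of each $\alpha\in(0,\rho)$. This proves analyticity.

As $\alpha\downarrow0$, the terms with $s\ge1$ sum to $O(\alpha)$. For the term $s=0$, we have $ae_0'(a)=a\{\log a-\psi(a)\}\to1$ as $a\downarrow0$. Also $a\,\partial_ag_a(z)=g_a(z)-zg_a'(z)/2$. For $z\ge0$, this expression and $g_a(z)$ both tend to zero. For $z<0$, its product with $e^{g_a(z)}$ tends to zero. So $aQ'(a)/Q(a)\to0$, and $ae_k'(a)\to1/2$ for $k\ge1$.

For $k\in\{0,1\}$, Binet's formula gives
$$e_k'(a)=\log a-\psi(a)-\frac k{2a}=\int_0^\infty\Big(\frac1{1-e^{-t}}-\frac1t-\frac k2\Big)e^{-at}\,dt.$$
The bracket is positive because $\coth(t/2)>2/t$. The stated integral follows from
$$\sum_{s\ge0}\frac{(\alpha)_s}{s!}e^{-(s+\alpha)t}=(e^t-1)^{-\alpha}.\tag{S13}$$
∎

For the example in Section 3.1, $C_1(1)=\sum_{a\ge1}\{\log a-\psi(a)-1/(2a)\}$. Stirling's formula and $\sum_{a=1}^N\psi(a)=N\psi(N+1)-N$ give $C_1(1)=\{\log(2\pi)-1+\psi(1)\}/2$.

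### S4.4 Proof of Corollary 1

Apply the central limit theorem to the first term of Theorem 1(b), along subsequences on which $m^{1/2}\pi_n$ converges in $[0,\infty]$. This proves (a).

Part (b) follows in the same way once $|ED_1|/\pi_n\to1$. For cloglog this is in Lemma 5. For probit, put $\xi_n=\Phi^{-1}(1-1/n)$. The proof of Lemma 5 gives
$$P(D_1=\pm1)\sim\Gamma(1+\alpha)\,\Phi\{(\pm\dot\beta-\xi_n)/\dot\sigma\}.$$
When $\dot\beta\ne0$, one of these two probabilities is negligible relative to the other. ∎

### S4.5 Proof of Theorem 3

The mean squared error is $E\operatorname{var}(b)$, evaluated at $\dot\theta$. On ordinary clusters $\operatorname{var}(b)\le C/(s+1)$. Since $n/(s+1)=O_p(1)$ and exceptional clusters have vanishing probability, the first claim follows.

By Lemma 2, $L^2\operatorname{var}(b)\le CB_1$ on ordinary clusters. For cloglog, the result now follows from (S9) and Lemma 4. For probit, (S8) and Lemmas 3 and 5 give
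$$\frac{L^2E\operatorname{var}(b)}{\pi_n}\to\sum_{s\ge0}\frac{(\alpha)_s}{s!}\psi'(s+\alpha)=\int_0^\infty\frac{te^t\,dt}{(e^t-1)^{\alpha+1}}=\frac{\Gamma(\alpha)\Gamma(1-\alpha)}{\alpha}.$$
Here we used $\psi'(a)=\int_0^\infty te^{-at}(1-e^{-t})^{-1}dt$, then (S13), then integration by parts. Since $\alpha^{-2}=\dot\sigma^4$, this is the stated constant. ∎

### S4.6 Proof of Theorem 4

Only ordinary clusters with $s\ge t$ have $R\ne0$. As $s+1\le n$, Lemmas 1 and 2 give
$$\Delta_1+\Delta_2\le Ct^{-\rho}\log^2n=o(m^{-1/2}).$$
Apply Lemma 6. ∎

## S5 Proof of Theorem 5

Put $\xi=\zeta/2$.

### S5.1 The Lower Bound

Suppose $m\le n^A$. We construct $f_1\in\mathcal F$ with $|\beta(f_1)-\beta(f_0)|\ge2\pi_n^{1+\zeta}$, such that the total variation distance between the laws of the data under $f_0$ and $f_1$ tends to zero. The events $\{|\tilde\beta-\beta(f_r)|<\pi_n^{1+\zeta}\}$, $r\in\{0,1\}$, are then disjoint, and (a) follows.

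*Cloglog.* Let $u_0=\log\{(A+2)\log n\}=L+O(1)$, and put
$$f_1=f_0+\delta f_0(u_0+2)\big(1_{[u_0+1,\,u_0+2]}-1_{[u_0,\,u_0+1)}\big).$$
Then $f_1\in\mathcal F$, and the mean changes by $\delta f_0(u_0+2)=\pi_n^{1+o(1)}$. A cluster with $u\ge u_0$ contains a zero with probability at most $n^{-A-1}$. So the total variation distance is $O(mn^{-A-1})\to0$.

*Probit.* Let $p_0=n^{-1-\xi}$, and choose an integer $N>A/\xi$. Let $\chi\ge0$ be smooth, not identically zero, and compactly supported in $(1/2,1)$. Put $u(y)=\Phi^{-1}(1-p_0y)$ and $u_0=u(1)\sim(1+\xi)^{1/2}L$.

Let $\varphi$ be the density of the image of the signed measure $\chi^{(N)}(y)\,dy$ under $y\mapsto u(y)$. It is supported in $[u_0,u_0+1]$ and is $O(L)$. Integration by parts gives
$$\int\{1-\Phi(u)\}^d\varphi(u)\,du=0,\qquad0\le d<N.$$
Since $u_0\{u(y)-u_0\}\to-\log y$ uniformly on $[1/2,1]$,
$$u_0\int u\,\varphi(u)\,du\to-\int\chi^{(N)}(y)\log y\,dy=(N-1)!\int y^{-N}\chi(y)\,dy>0.$$
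For small $c$, the density $f_1=f_0+cf_0(u_0+1)\varphi/L$ therefore lies in $\mathcal F$. Its mean differs from that of $f_0$ by an amount of exact order $f_0(u_0+1)/L^2=\pi_n^{1+\xi+o(1)}$.

The probability of any event for one cluster is a polynomial in $p=1-\Phi(u)$. Its $N$th derivative is at most $(2n)^N$ in absolute value on $[0,1]$, because it is a sum of at most $n^N$ differences of order $N$ of conditional probabilities. Expand this polynomial at $p=0$. The terms of degree below $N$ integrate to zero against $\varphi$. Hence the total variation distance for all $m$ clusters is $O\{m(2np_0)^N\}\to0$. ∎

### S5.2 The Upper Bound

Let $G=F^{-1}$ and $v(p)=p(1-p)$. With $H(\cdot)$ as in Section S1, both links satisfy $|F^{(d)}|\le C_dH^{d-1}F'$ and $F'\ge cHF(1-F)$. Differentiating the inverse function gives
$$|G^{(d)}(p)|\le C_d\,v(p)^{-d},\qquad d\ge1.$$

Choose an integer $N>2\alpha/\xi$. From each cluster take $N$ disjoint blocks of size $\lfloor n/N\rfloor$, with sample proportions $\hat p_0,\dots,\hat p_{N-1}$. Define
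$$\tilde u=1\{v(\hat p_0)\ge n^{\xi-1}\}\sum_{d=0}^{N-1}\frac{G^{(d)}(\hat p_0)}{d!}\prod_{r=1}^d(\hat p_r-\hat p_0),$$
and let $\tilde\beta$ be the average of $\tilde u$ over clusters. We always have $|\tilde u|\le n^C$. Condition on $u$ and put $p=F(u)$.

*Case 1: $v(p)\ge2n^{\xi-1}$.* By Bernstein's inequality, $|\hat p_0-p|\le v(p)/2$ except with probability at most $2\exp(-cn^\xi)$. On that event the indicator equals one, and $v\ge v(p)/2$ between $p$ and $\hat p_0$.

Given $\hat p_0$, the mean of $\tilde u$ is then the Taylor polynomial of $G$ about $\hat p_0$, evaluated at $p$. It differs from $u=G(p)$ by at most $C\{|\hat p_0-p|/v(p)\}^N$. Since $E|\hat p_r-p|^d\le C_d\{v(p)/n\}^{d/2}$, we obtain
$$|E(\tilde u\mid u)-u|\le Cn^{-\xi N/2}=O(\pi_n),\qquad E(\tilde u^2\mid u)\le C(1+u^2).$$

*Case 2: $v(p)<2n^{\xi-1}$.* Except with probability $e^{-cn}$, $\hat p_0$ and $p$ lie on the same side of $1/2$. If the indicator also equals one, then $v(p)\le2v(\hat p_0)$. It follows that $|G(\hat p_0)|\le|u|+C$ and $E\{(\hat p_r-\hat p_0)^2\mid\hat p_0,u\}\le Cv(\hat p_0)^2$. So again $E(\tilde u^2\mid u)\le C(1+u^2)$.

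Every $f\in\mathcal F$ satisfies $f\le2f_0$. Hence $\tilde\beta$ has variance $O(1/m)$, and its absolute bias is at most
$$C\pi_n+C\int_{v(F(u))<2n^{\xi-1}}(1+|u|)f_0(u)\,du.$$
For probit, the region of integration lies in $\{|u|\ge(1-\xi)^{1/2}L(1-o(1))\}$. For cloglog, it lies in $\{u\ge L-C\}\cup\{u\le-c\log n\}$. By (1), the integral is at most $\pi_n^{1-\xi+o(1)}=O(\pi_n^{1-\zeta})$, which proves (b). ∎
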